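# DOUBLY ROBUST BOOSTING BASED ON THE MULTICATEGORY EXPONENTIAL LOSS

Claude

*Autonomous unpublished manuscript*

Many multicategory losses are Fisher-consistent, but this property concerns an unrestricted margin vector, whereas boosting with trees of a fixed size fits a restricted one. We ask which losses recover the correctly specified part of a model when the rest is wrong. Consider three or more classes with positive probabilities. Among symmetric, differentiable, convex losses whose risk is strictly convex and has a minimizer, only the sum-to-zero exponential loss always recovers a correctly specified boundary between two classes.

We then use this loss to construct doubly robust confidence intervals for the conditional odds ratio of two binary variables, treated as one four-class label. We assume that the class probabilities have a known positive lower bound, and that one of the two partially linear logistic regressions holds with its nuisance function in a given bounded class of uniform entropy $O(\varepsilon^{-\gamma})$, $\gamma<2$. We need not know which one, and the other nuisance function need only be bounded and measurable. The intervals have length of order $n^{-1/2}$ and uniformly correct asymptotic coverage. They attain the semiparametric bound when both functions lie in the class. For $\ell_1$-bounded ensembles of fixed-size trees they take polynomial time to compute. For every $\gamma>2$ there is a class for which the rate $n^{-1/2}$ is unattainable.

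**1. Introduction.** Loss functions organize the statistical theory of boosting [Friedman, Hastie and Tibshirani (2000), Lin (2004)]. Zou, Zhu and Hastie (2008) carried this theory to $m$ classes by charging $\phi(f_y)$ to a margin vector $f$ whose coordinates sum to zero. They proved that many convex functions $\phi$ are Fisher-consistent and yield class probabilities without a likelihood, and they left convergence rates for later study. Since all these losses pass the same test, the theory does not say which to use, or why any should be preferred to the multinomial deviance. Later work gave grounds for caution: the weak learning condition of the related SAMME algorithm [Zhu et al. (2009)] is too weak to guarantee zero training error [Mukherjee and Schapire (2013)].

Our first result is that the losses differ sharply once part of the model is wrong. Suppose the log odds of two classes belong to a linear space of functions that is used to fit all $m$ classes. The exponential margin-vector loss recovers these log odds exactly, however badly the other classes are modeled. Within a wide family of smooth convex losses, no other loss even guarantees the correct sign. The requirement forces the margin-vector form as well as the choice $\phi(t)=e^{-t}$, up to scaling.

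Our main result uses this property to attach confidence intervals to a boosting fit. Let $y$ and $z$ be binary, for example a disease and an exposure, with a constant odds ratio given $\mathbf x$. Estimating equations are known that remain unbiased if either the regression of $y$ on $(z,\mathbf x)$ or that of $z$ on $(y,\mathbf x)$ is correct [Chen (2007), Tchetgen Tchetgen, Robins and Rotnitzky (2010)]. With nonparametric fits, confidence intervals are harder to obtain. The usual theory asks that the product of the two estimation errors be $o(n^{-1/2})$ [Chernozhukov et al. (2018)], which generally fails when one model is wrong.

There are several remedies, for this and related parameters. Benkeser et al. (2017), Dukes, Vansteelandt and Whitney (2024) and van der Laan, Luedtke and Carone (2024) allow one inconsistent fit, under conditions on its limit or on auxiliary regressions. Ghosh and Tan (2022) use sparse working models with sparse limits. Hirshberg and Wager (2021) and Wang and Shah (2024) leave one nuisance function essentially unrestricted, but specify which one. Liu, Wang and Wang (2023) obtain the rate $n^{-1/2}$ when either of two high-dimensional models is sparse. For Hölder classes, higher-order influence functions exploit approximation by linear series [Liu et al. (2017)].

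We obtain a uniform normal limit when either nuisance function lies in an arbitrary bounded class with entropy exponent below two. The other function need only be bounded, and its fit need not converge. We know of no earlier result of this generality. It covers $\ell_1$-bounded ensembles of base classifiers of any finite VC dimension. The method adds to the boosting fit one sequential pass through the data, based on the defensive forecasting idea of Vovk, Takemura and Shafer (2005).

Section 2 fixes notation, and Section 3 defines the stronger form of Fisher-consistency. Section 4 characterizes the exponential loss and gives a convergence rate. Section 5 presents the algorithms, the confidence intervals and a lower bound. All proofs are in the Appendix.

**2. Review of margin vectors and boosting classes.** Let $S=\{f\in\mathbb R^m:\sum_jf_j=0\}$. A margin vector is a function of $\mathbf x$ with values in $S$. Throughout, the class probabilities $p_j(\mathbf x)$ are positive. The exponential risk is
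$$L(f)=E\sum_{j=1}^mp_j(\mathbf x)e^{-f_j(\mathbf x)}.$$
Zou, Zhu and Hastie (2008) showed that its unrestricted minimizer is $f_j^*=\log p_j-m^{-1}\sum_k\log p_k$. Equivalently,
$$p_j(\mathbf x)e^{-f^*_j(\mathbf x)}=\lambda(\mathbf x)\qquad\text{for all }j,\tag{2.1}$$
where $\lambda$ is the geometric mean of the $p_j$. The same cancellation underlies interaction screening in graphical models [Vuffray, Misra and Lokhov (2020)].

We say that a class $\mathcal F$ of real functions has *exponent* $\gamma>0$ if its members are bounded in absolute value by a constant $B>0$ and its covering numbers satisfy
$$\sup_\mu\log N(\varepsilon,\mathcal F,L_2(\mu))\le K\varepsilon^{-\gamma}\qquad\text{for all }\varepsilon>0.\tag{2.2}$$
The supremum is over finitely supported probability measures. We assume that classes are pointwise measurable and that all selections are made measurably.

The leading example is the *boosting class*. Let $\mathcal H=-\mathcal H$ be a set of $\pm1$-valued classifiers of VC dimension $V<\infty$, such as trees with a fixed number of leaves. Let $\mathcal F$ consist of $B$ times the convex hull of $\mathcal H$, together with pointwise limits. This class has exponent $2V/(V+1)<2$ [van der Vaart and Wellner (1996), Section 2.6]. Blanchard, Lugosi and Vayatis (2003) used this fact to derive rates for binary boosting.

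We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

**3. Pairwise Fisher-consistent losses.** In this section the loss $\ell_j(f)$ for class $j$ may depend on the whole vector $f\in S$. We call the loss *regular* if it has three properties:

- each $\ell_j$ is convex and continuously differentiable;
- the loss is invariant under relabeling of the classes;
- for every positive $p$, the function $\sum_jp_j\ell_j$ is strictly convex and has a minimizer.

The multinomial deviance is regular. So are the exponential, logit and least squares margin-vector losses.

A *binary link* is an odd increasing bijection $\psi$ of $\mathbb R$, applied to the log odds. A linear $\psi$ gives the logit link. Other choices give, for example, the probit link.

DEFINITION 1. A regular loss is *pairwise Fisher-consistent* for $\psi$ if the following holds for all $j\ne k$ and all distributions with finitely many values of $\mathbf x$. Let $\mathcal G$ be any linear space of functions that contains the constants and $\psi(\log(p_j/p_k))$. Let $\hat f$ minimize the risk among margin vectors with coordinates in $\mathcal G$. Then
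$$\operatorname{sign}(\hat f_j(\mathbf x)-\hat f_k(\mathbf x))=\operatorname{sign}(p_j(\mathbf x)-p_k(\mathbf x))\tag{3.1}$$
at every support point where $p_j\ne p_k$.

REMARK 1. When $\mathcal G$ contains all functions, (3.1) gives ordinary Fisher-consistency. The definition asks more because $\mathcal G$ may be inadequate for the other $m-2$ classes. It is a version, for misspecified models, of independence of irrelevant alternatives [Luce (1959)].

REMARK 2. Separate logistic regressions for all pairs satisfy (3.1) for the logit link. They use $m(m-1)/2$ functions, and their comparisons can form cycles. Definition 1 asks for the same protection from a single margin vector.

**4. The exponential loss under misspecification.** Fix a partition of the classes into blocks. Let $Q$ subtract from each coordinate of a vector the mean over its block. Then $Qf^*$ encodes the conditional distribution of the label given $\mathbf x$ and its block. For a margin vector $f$, put
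$$f^\dagger=f-Q(f-f^*).$$
This operation replaces the within-block part of $f$ by the truth and leaves the rest alone. We say that a set $\mathcal V$ of bounded margin vectors is *correct within blocks* if $f^\dagger\in\mathcal V$ for every $f\in\mathcal V$.

THEOREM 1. *If $f$ and $f^*$ are bounded, then*
$$L(f)-L(f^\dagger)\ge c\,E\|Q(f-f^*)(\mathbf x)\|^2,\tag{4.1}$$
*where $c>0$ depends only on $m$ and the bounds. Hence, if $\mathcal V$ is correct within blocks, every minimizer $\hat f$ of $L$ over $\mathcal V$ satisfies $Q\hat f=Qf^*$ almost surely.*

The loss does not refer to the partition. One fit therefore has this property simultaneously for every partition within whose blocks the model is correct.

THEOREM 2. *Let $m\ge3$. A regular loss is pairwise Fisher-consistent for a binary link $\psi$ if and only if $\psi$ is linear and*
$$\ell_j(f)=c_1e^{-c_2f_j}+c_3$$
*for constants $c_1,c_2>0$ and $c_3\in\mathbb R$.*

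In particular, the multinomial deviance and the logit loss of AdaBoost.ML can reverse a correctly specified comparison of two classes, even with unlimited data. The restriction $m\ge3$ is needed, since for two classes the deviance also qualifies.

Theorem 1 has a sample version with no approximation error from the misspecified part.

THEOREM 3. *Let $f^*$ be bounded, and let $\mathcal V$ be correct within blocks, with all coordinates in a class of exponent $\gamma<2$. Suppose $\tilde f\in\mathcal V$ minimizes the empirical exponential risk of $n$ i.i.d. observations to within $C_0/n$. Then*
$$E_{\mathbf x}\|Q(\tilde f-f^*)(\mathbf x)\|^2=O_P\big(n^{-2/(2+\gamma)}\big).$$
*The bound is uniform over distributions satisfying these assumptions with the same constants.*

4.1. *Two-way labels.* Let the label be a pair $(y,z)\in\{-1,1\}^2$, so that $m=4$. Consider margin vectors
$$f_{yz}(\mathbf x)=\theta yz+a(\mathbf x)y+b(\mathbf x)z.\tag{4.2}$$
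The true margin vector has this form exactly when the conditional log odds ratio is constant, and that constant is $4\theta^*$. In this case
$$E(y\mid z,\mathbf x)=\tanh(\theta^*z+a^*(\mathbf x)),\qquad E(z\mid y,\mathbf x)=\tanh(\theta^*y+b^*(\mathbf x)).$$
These are the two partially linear logistic regressions.

Given $\mathcal F$, let $\mathcal P$ be the set of distributions for which $f^*$ has the form (4.2) and
$$|\theta^*|,\ \sup|a^*|,\ \sup|b^*|\le B,\qquad a^*\in\mathcal F\ \text{ or }\ b^*\in\mathcal F.\tag{4.3}$$
The distribution of $\mathbf x$ is unrestricted.

Let $\mathcal V$ consist of the vectors (4.2) with $|\theta|\le B$ and $a,b\in\mathcal F$. If the labels are grouped by the value of $z$, then $(Qf)_{yz}=y(\theta z+a)$. So $\mathcal V$ is correct within these blocks when $a^*\in\mathcal F$. Grouping by $y$ handles the case $b^*\in\mathcal F$. By Theorem 1, minimizing one loss recovers $\theta^*$ throughout $\mathcal P$.

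The derivative of this loss in $\theta$ is a doubly robust estimating function of the kind studied by Chen (2007) and Tchetgen Tchetgen, Robins and Rotnitzky (2010). Here the same loss also fits both nuisance functions.

**5. Doubly robust boosting algorithms.** We now construct an interval for $\theta^*$ that is valid throughout $\mathcal P$. We use $n+n_0$ i.i.d. observations, where $n_0=\lceil n/\log n\rceil$. A pilot fit is computed from $n_0$ of them and corrected on the other $n$.

5.1. *The pilot fit.* Let $\tilde f=(\tilde\theta,\tilde a,\tilde b)$ minimize the empirical exponential risk of the pilot sample over $\mathcal V$, to within $C_0/n_0$. For the boosting class this is done by Algorithm 5.1.

---

**Algorithm 5.1** *Two-way exponential boosting*

1. Set $\theta=0$ and $a=b=0$.
2. For $k=1,\dots,n_0$:

   (a) Give pilot observation $i$ the weight $w_i=\exp(-f_{y_iz_i}(\mathbf x_i))$, with $f$ as in (4.2).

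   (b) Find $h,h'\in\mathcal H$ with the least weighted error for predicting $y$ and $z$, respectively. Let $h_0=\operatorname{sign}(\sum_iw_iy_iz_i)$.

   (c) Replace $(\theta,a,b)$ by $\frac{k-1}{k+1}(\theta,a,b)+\frac{2B}{k+1}(h_0,h,h')$.
3. Return $(\tilde\theta,\tilde a,\tilde b)=(\theta,a,b)$.

---

This is the Frank–Wolfe method. Its optimization error after $k$ steps is at most $2C_f/(k+2)$, where $C_f$ bounds the second derivative of the objective along segments of the feasible set [Jaggi (2013), Theorem 1]. Here $C_f\le36B^2e^{3B}$.

5.2. *The correction pass.* Index the remaining observations by $i=1,\dots,n$. Let $\tilde p_{yz}\propto e^{\tilde f_{yz}}$ be the pilot probabilities, and put
$$s_i=\Big(\sum_{y,z}1/\tilde p_{yz}(\mathbf x_i)\Big)^{-1},\qquad\Lambda=4e^{22B},\qquad W=\Lambda e^{16B}.$$
Write $\operatorname{clip}(u)$ for the truncation of $u$ to $[-8B,8B]$, and $[u]$ for its truncation to $[-1/(2W),1/(2W)]$.

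The pass adds numbers $\alpha_i$ and $\beta_i$ to $\tilde a(\mathbf x_i)$ and $\tilde b(\mathbf x_i)$ before reading label $i$. It uses a finite list $\mathcal T$ of *tests* $t\in\mathbb R^n$, specified in Section 5.2.2. The tests have positive weights $\pi_t$ of total at most one. Each test is accompanied by its negative, with the same weight.

---

**Algorithm 5.2** *Sequential correction*

1. Let $\mathcal T^y=\mathcal T\cup\{\pm n^{-1/4}\beta\}$ and $\mathcal T^z=\mathcal T\cup\{\pm n^{-1/4}\alpha\}$. The added tests have weight $\pi_t=1$, and their entries are determined as the pass proceeds. Set $k^y_t=\pi_t$ on $\mathcal T^y$, $k^z_t=\pi_t$ on $\mathcal T^z$, and $U=0$.
2. For $i=1,\dots,n$:

   (a) Choose a solution of
   $$\alpha_i=\operatorname{clip}\Big(\sum_{t\in\mathcal T^y}k_t^y[t_i]\Big),\qquad\beta_i=\operatorname{clip}\Big(\sum_{t\in\mathcal T^z}k^z_t[t_i]\Big).$$

   (b) Let $\rho_i=\Lambda$ if $U<-n^{3/4}$, let $\rho_i=1/\Lambda$ if $U>n^{3/4}$, and let $\rho_i=1$ otherwise.

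   (c) Read $(y_i,z_i)$ and compute
   $$w_i=\frac{\rho_is_i}{\tilde p_{y_iz_i}(\mathbf x_i)}\exp(-\alpha_iy_i-\beta_iz_i).$$

   (d) Multiply each $k_t^y$ by $1+[t_i]w_iy_i$ and each $k^z_t$ by $1+[t_i]w_iz_i$. Add $w_i^2-s_i$ to $U$.
3. Return
$$\hat\theta=\tilde\theta+\frac{\sum_iw_iy_iz_i}{\sum_iw_i},\qquad\hat\sigma=\frac{(\sum_iw_i^2)^{1/2}}{\sum_iw_i}.$$

---

Step 2(a) always has a solution. Substituting its second equation into its first gives a continuous map of $[-8B,8B]$ into itself. This map is piecewise linear with a bounded number of pieces, so a fixed point can be found directly.

5.2.1. *Derivation of the correction.* Up to a factor that does not depend on label $i$, the weight $w_i$ is the exponential loss of the corrected margin vector. Step 3 is thus a GentleBoost step for the response $yz$ with a constant base learner.

Suppose $a^*\in\mathcal F$, and let $e_i=\tilde a(\mathbf x_i)-a^*(\mathbf x_i)$. We show in the Appendix that
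$$\Big(\sum_iw_i\Big)(\hat\theta-\theta^*)=\text{martingale}-\sum_iw_iz_i(e_i+\alpha_i)+\text{higher-order terms}.\tag{5.1}$$
If $\tilde b$ is wrong and is left uncorrected, $w_iz_i$ has a nonzero mean. The middle term is then of first order in the pilot error.

Regard $k^z_t$ as the capital of a gambler who bets that $w_iz_i$ is correlated with $t_i$. The correction $\beta_i$ moves against the combined stake of these gamblers. This keeps their expected total capital of order at most $n$, whatever $b^*$ may be. A large correlation with any test would make that capital much larger, so the middle term of (5.1) stays small.

The algorithm must treat $y$ in the same way, since it does not know which model is correct. This does little harm to a correct $\tilde a$. Each unnecessary correction $\alpha_i$ costs the gamblers on $y$ at least a constant times $\alpha_i^2$ in expectation, and their capital cannot become negative.

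Finally, step 2(b) keeps $\sum_iw_i^2$ close to a value fixed before the pass. This gives a normal limit even when the corrections do not settle down. Sequential reweighting was used for a similar purpose by Luedtke and van der Laan (2016).

5.2.2. *Choice of tests.* Identify functions with their vectors of values at $\mathbf x_1,\dots,\mathbf x_n$. The pilot errors to be controlled form the set
$$\mathcal D=\{g-g':g,g'\in\mathcal F,\ \|g-g'\|\le n^{1/4}\}.$$

(A) *General classes.* Let $J=\lceil\log_2n\rceil$ and $r_l=2^{-l}n^{-1/4}$. Put $\mathcal D_0=\{0\}$. For $1\le l\le J$, let $\mathcal D_l$ be a smallest $\sqrt n\,r_l$-net of $\mathcal D$. For each $v\in\mathcal D_l$ and $v'\in\mathcal D_{l-1}$ with $\|v-v'\|\le3\sqrt n\,r_l$, use
$$t=\pm\frac{v-v'}{\sqrt n\,r_l^{1+\gamma/2}},\qquad\pi_t=\frac1{2J|\mathcal D_l||\mathcal D_{l-1}|}.$$

(B) *The boosting class.* Let $\varepsilon=n^{-1/(4V+4)}$. Choose a maximal $\varepsilon\sqrt n$-separated subset of $\mathcal H$, and let $\Pi$ be the orthogonal projection onto its span. Use an orthonormal basis of that span, the vectors $(h-\Pi h)/(\varepsilon\sqrt n)$ for $h\in\mathcal H$, and their negatives, all with equal weight.

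By Sauer's lemma, (B) has $O(n^V)$ tests. For trees with a fixed number of leaves in a fixed dimension, $\mathcal H$ can be enumerated on the sample in polynomial time. Both algorithms then use polynomially many real arithmetic operations.

5.3. *Confidence intervals.* Let $\Phi$ denote the standard normal distribution function.

THEOREM 4. *Let $\mathcal F$ have exponent $\gamma<2$, and let $\mathcal P$ be given by (4.3). Use the tests (A), or the tests (B) if $\mathcal F$ is the boosting class. Then $n^{-1/2}\le\hat\sigma\le Cn^{-1/2}$, where $C$ depends only on $B$, and*
$$\sup_{P\in\mathcal P}\ \sup_{u\in\mathbb R}\Big|P\Big(\frac{\hat\theta-\theta^*}{\hat\sigma}\le u\Big)-\Phi(u)\Big|\longrightarrow0.\tag{5.2}$$
*If both $a^*$ and $b^*$ belong to $\mathcal F$, then $16\,I\,n\hat\sigma^2\to1$ in probability, where*
$$I=E\Big[\Big(\sum_{y,z}1/p_{yz}(\mathbf x)\Big)^{-1}\Big].$$

Thus $\hat\theta\pm1.96\hat\sigma$ has asymptotic coverage 95%, uniformly over $\mathcal P$. The quantity $I$ is the efficient information for the log odds ratio $4\theta^*$ when $a^*$ and $b^*$ are unrestricted [see Tchetgen Tchetgen, Robins and Rotnitzky (2010)]. When both models are correct, the correction therefore costs nothing asymptotically.

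Taking $\theta^*=0$ gives a test of conditional independence whose asymptotic level is uniform over the null distributions in $\mathcal P$. For comparison, the guarantee for the generalized covariance measure of Shah and Peters (2020) involves the product of two regression errors.

The threshold two in Theorem 4 cannot be raised. For $\gamma\ge1$, let $\mathcal F_\gamma$ be the set of functions on $[0,1]$ that are bounded by $B$ and satisfy $|g(x)-g(x')|\le|x-x'|^{1/\gamma}$. This class has exponent $\gamma$. The next result adapts the random-sign construction of Robins et al. (2009).

THEOREM 5. *Let $\gamma>2$, $B\ge1$ and $\mathcal F=\mathcal F_\gamma$. For all large $n$, every estimator $\check\theta$ based on $n$ observations satisfies*
$$\sup_{P\in\mathcal P}P\big(|\check\theta-\theta^*|\ge n^{-2/(2+\gamma)}/24\big)\ge1/3.$$
*This remains true if it is known that $a^*\in\mathcal F$.*

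**6. Conclusion.** Ordinary Fisher-consistency admits many multicategory losses. Requiring it for each correctly specified pair of classes leaves, among regular losses, only the exponential margin-vector loss. For a two-way label, the same loss and one correction pass give uniformly valid root-$n$ intervals when either nuisance function lies in a class of exponent below two. The threshold is the same whether or not we know which function lies there.

Our results concern constrained risk minimization, and do not cover unconstrained GentleBoost. The intervals require a known bound $B$. They are asymptotic, the constants in Algorithm 5.2 are very conservative, and we have not studied their behavior in small samples. The boundary case $\gamma=2$ and tables larger than $2\times2$ are not treated here.

## APPENDIX: PROOFS

PROOF OF THEOREM 1. Let $\delta=f-f^*$ and $\bar\delta=\delta-Q\delta$, so that $f^\dagger-f^*=\bar\delta$. On each block, $\bar\delta$ is constant and $Q\delta$ sums to zero. By (2.1),
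$$L(f)-L(f^\dagger)=E\Big[\lambda\sum_je^{-\bar\delta_j}\big\{e^{-(Q\delta)_j}-1+(Q\delta)_j\big\}\Big].$$
The factor $\lambda e^{-\bar\delta_j}$ is bounded below, and $e^{-u}-1+u\ge cu^2$ on bounded intervals. This proves (4.1). For a minimizer over $\mathcal V$, the left side is at most zero. $\square$

PROOF OF THEOREM 2. For sufficiency, we may take $c_1=c_2=1$ and $c_3=0$. Use the partition whose only nonsingleton block is $\{j,k\}$. Then $f^\dagger$ is obtained from $f$ by adding $\frac12\{\log(p_j/p_k)-f_j+f_k\}$ to coordinate $j$ and subtracting it from coordinate $k$. This function belongs to $\mathcal G$. Theorem 1 gives $\hat f_j-\hat f_k=\log(p_j/p_k)$.

For necessity, note that a strictly convex function with a minimizer is coercive. So the restricted minimizers in Definition 1 exist and are unique.

*Step 1: correct signs force proportionality.* Fix $j\ne k$ and a problem as in Definition 1. Put $g=\psi(\log(p_j/p_k))$ and $\hat g=\hat f_j-\hat f_k$. Suppose $g\ne0$. Then $\hat g\ne0$ by (3.1).

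If $\hat g$ is not a positive multiple of $g$, some linear functional $\chi$ on $\mathcal G$ has $\chi(g)\chi(\hat g)<0$. After perturbing and rescaling it, we may assume $\chi(1)=1$. Add a point $\mathbf x_0$ of mass $\eta$, and extend each $h\in\mathcal G$ by $h(\mathbf x_0)=\chi(h)$. Choose positive class probabilities at $\mathbf x_0$ with $\psi(\log(p_j/p_k))=\chi(g)$. The new problem satisfies the hypothesis of Definition 1.

As $\eta\to0$, its convex risk converges pointwise to the original risk, which has a unique minimizer. Hence its minimizer converges to $\hat f$. For small $\eta$, (3.1) fails at $\mathbf x_0$. We conclude that $\hat g$ is a positive multiple of $g$.

Now join any admissible problem to a fixed one-point problem with $p_j\ne p_k$. Use disjoint supports and the direct sum of the two spaces. The minimization separates, and proportionality holds on the union. So there is one constant $c_{jk}=c_{kj}>0$ such that
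$$\hat f_j-\hat f_k=c_{jk}\,\psi(\log(p_j/p_k))\tag{A.1}$$
in every problem for which the right side belongs to $\mathcal G$.

*Step 2: the link is linear.* Apply (A.1) to one-point problems and three distinct classes. For all real $u,v$,
$$c_{jk}\psi(u)+c_{kl}\psi(v)=c_{jl}\psi(u+v).$$
Setting $u=0$ or $v=0$ shows that all the constants agree. Then $\psi$ is additive and monotone, hence linear. After rescaling the argument of the loss, (A.1) becomes
$$\hat f_j-\hat f_k=\log(p_j/p_k)\qquad\text{whenever }\log(p_j/p_k)\in\mathcal G.\tag{A.2}$$
In particular, for a positive probability vector $p$, a point $f\in S$ minimizes $\sum_lp_l\ell_l$ exactly when $p=P(f)$, where $P_l(f)=e^{f_l}/\sum_re^{f_r}$.

Define $T_f:\mathbb R^m\to S$ by $T_fv=\sum_lv_l\nabla\ell_l(f)$. Its kernel contains $P(f)$. If $v$ is in the kernel, then for small $\eta$ the positive weights $P(f)+\eta v$ also have minimizer $f$. So $v$ is a multiple of $P(f)$. The kernel is therefore one-dimensional, and $T_f$ is onto. It follows that there is a unique nonzero $d_{jk}(f)\in S$ with
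$$\langle d_{jk}(f),T_fv\rangle=\frac{v_j}{P_j(f)}-\frac{v_k}{P_k(f)}\qquad\text{for all }v.\tag{A.3}$$

*Step 3: the direction of $d_{jk}(f)$ does not depend on $f$.* Otherwise there are $f^+,f^-,u\in S$ with
$$\langle d_{jk}(f^+),u\rangle>0>\langle d_{jk}(f^-),u\rangle.$$
Put $f^0=(f^++f^-)/2$. Choose $v^+,v^0,v^-$ with $T_{f^\pm}v^\pm=u$ and $T_{f^0}v^0=-2u$.

Consider three feature values $s\in\{+,0,-\}$, and let $\mathcal G=\{h:h(+)+h(-)=2h(0)\}$. Give the classes at $s$ joint masses proportional to $\tau_sP(f^s)+v^s$, with one common normalization. These masses are positive when each $\tau_s$ is large. At $(f^+,f^0,f^-)$ the gradient of the risk is proportional to $(u,-2u,u)$, which is orthogonal to every feasible direction. So this point is the restricted minimizer, whatever the $\tau_s$.

The true log odds at $s$ exceed $f_j^s-f_k^s$ by
$$\eta_s=\log\frac{\tau_s+v_j^s/P_j(f^s)}{\tau_s+v_k^s/P_k(f^s)}.$$
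Each $\eta_s$ is continuous in $\tau_s$ and tends to zero as $\tau_s\to\infty$. By (A.3), $\eta_+>0>\eta_-$. Thus $\eta_++\eta_-$ takes every value in a neighborhood of zero, and we can arrange that $\eta_++\eta_-=2\eta_0$. The true log odds then belong to $\mathcal G$. Now (A.2) gives $\eta_+=0$, a contradiction.

*Step 4: the form of the loss.* Fix $l$. By (A.3) and Step 3, $\nabla\ell_l(f)$ is orthogonal to $d_{jk}(0)$ for all distinct $j,k\ne l$. By (A.3) these vectors span a subspace of dimension $m-2$. So $\nabla\ell_l(f)$ stays on one line in $S$.

That line contains $\nabla\ell_l(0)$, which is nonzero because the kernel of $T_0$ contains no coordinate vector. By symmetry, $\nabla\ell_l(0)$ is a multiple of the gradient of $f\mapsto f_l$ on $S$. Hence $\ell_l(f)=\phi(f_l)$, and symmetry makes $\phi$ the same for all $l$.

The identity $T_fP(f)=0$ now says that $e^{f_l}\phi'(f_l)$ does not depend on $l$. Since $m\ge3$, two coordinates of $f$ can be chosen freely. So $e^u\phi'(u)$ is constant, and $\phi(u)=c_1e^{-u}+c_3$. Strict convexity gives $c_1>0$. Undoing the rescaling completes the proof. $\square$

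PROOF OF THEOREM 3. For $f\in\mathcal V$, let $G_f(\mathbf x,j)=e^{-f_j(\mathbf x)}-e^{-f^\dagger_j(\mathbf x)}$. Write $P$ and $P_n$ for population and sample averages. The functions $G_f$ are uniformly bounded and Lipschitz in $f(\mathbf x)$, so they satisfy (2.2) with another constant. Also $|G_f|\le C\|Q(f-f^*)\|$, so (4.1) gives $PG_f^2\le C\,PG_f$.

For a bounded class satisfying (2.2) with $\gamma<2$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$E\sup_{PG^2\le C\delta^2}|(P_n-P)G|\le C'\big(\delta^{1-\gamma/2}n^{-1/2}+\delta^{-\gamma}n^{-1}\big).$$
The first term dominates when $\delta\ge\delta_n=n^{-1/(2+\gamma)}$.

Since $\tilde f^\dagger\in\mathcal V$, we have $P_nG_{\tilde f}\le C_0/n\le C_0\delta_n^2$. Let $\delta=2^l\delta_n$, with $4^l\ge\max(1,8C_0)$. If $\delta^2/4<PG_{\tilde f}\le\delta^2$, then the supremum above is at least $\delta^2/8$. By Markov's inequality this has probability at most $C2^{-l(1+\gamma/2)}$. Summing over large $l$ gives $PG_{\tilde f}=O_P(\delta_n^2)$, uniformly. Now apply (4.1). $\square$

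We next record what the tests achieve.

LEMMA 1. *Use the tests of Theorem 4. If $\zeta\in[-W,W]^n$ satisfies*
$$|\langle t,\zeta\rangle|\le\log(n^2/\pi_t)+2W^2\|t\|^2\qquad\text{for all }t\in\mathcal T,\tag{A.4}$$
*then $\sup_{e\in\mathcal D}|\langle e,\zeta\rangle|\le Cn^{1/2-c}$. The constants do not depend on $n$ or on the feature values.*

PROOF. Consider (A). By (2.2), $\log|\mathcal D_l|\le Cr_l^{-\gamma}$. Also $\log n\le Cr_l^{-\gamma}$, and a test at level $l$ has $\|t\|^2\le9r_l^{-\gamma}$. So (A.4) gives
$$|\langle v-v',\zeta\rangle|\le C\sqrt n\,r_l^{1-\gamma/2}$$
for each pair used at that level. Given $e\in\mathcal D$, let $v_l$ be a nearest point of $\mathcal D_l$. Then $\|v_l-v_{l-1}\|\le3\sqrt n\,r_l$, and
$$|\langle e,\zeta\rangle|\le C\sqrt n\sum_{l=1}^Jr_l^{1-\gamma/2}+Wnr_J\le Cn^{1/2-(2-\gamma)/8}.$$

Consider (B). All tests have norm at most one, so (A.4) gives $|\langle t,\zeta\rangle|\le C\log n$. An $\varepsilon\sqrt n$-separated subset of $\mathcal H$ has at most $C\varepsilon^{-2V}$ elements [Haussler (1995)]. The coefficients of $\Pi e$ in the orthonormal basis therefore have absolute sum at most $C\varepsilon^{-V}n^{1/4}$. The vector $e-\Pi e$ is a combination of the vectors $h-\Pi h$ whose coefficients have absolute sum at most $2B$. Hence
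$$|\langle e,\zeta\rangle|\le C(\varepsilon^{-V}n^{1/4}+\varepsilon\sqrt n)\log n\le Cn^{1/2-1/(4V+4)}\log n.\qquad\square$$

PROOF OF THEOREM 4. *Step 1: the weights.* Since $|\tilde f_{yz}|\le3B$ and the coordinates of $\tilde f$ sum to zero, both $\sum_{y,z}e^{\tilde f_{yz}}$ and $\sum_{y,z}e^{-\tilde f_{yz}}$ lie in $[4,4e^{3B}]$. Their product at $\mathbf x_i$ is $1/s_i$. It follows that
$$e^{-6B}/16\le s_i\le1/16,\qquad e^{-22B}/4\le w_i/\rho_i\le e^{16B}.$$
Thus $c\le w_i\le W$, which with the Cauchy–Schwarz inequality gives the bounds on $\hat\sigma$. Every multiplier in step 2(d) lies in $[1/2,3/2]$, so all capitals stay positive.

If $\rho_i=\Lambda$, then $w_i^2\ge s_i$. If $\rho_i=1/\Lambda$, then $w_i^2\le s_i$. Therefore, for every sequence of labels,
$$\Big|\sum_iw_i^2-\sum_is_i\Big|\le n^{3/4}+W^2.\tag{A.5}$$

*Step 2: conditioning.* By symmetry we may assume $a^*\in\mathcal F$. Put
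$$\Delta=\tilde\theta-\theta^*,\qquad e_i=\tilde a(\mathbf x_i)-a^*(\mathbf x_i),\qquad e_i'=\tilde b(\mathbf x_i)-b^*(\mathbf x_i).$$
Fix $\kappa$ with $\gamma/(2+\gamma)<\kappa<1/2$. When labels are grouped by $z$, we have $\|Q(\tilde f-f^*)(\mathbf x_i)\|^2=4(\Delta^2+e_i^2)$. Apply Theorem 3 to the pilot sample, and then Markov's inequality to the new feature values. With probability tending to one uniformly,
$$\sum_i(\Delta^2+e_i^2)\le n^\kappa.\tag{A.6}$$
On this event $e\in\mathcal D$.

It suffices to prove convergence to $N(0,1)$ conditionally, along an arbitrary sequence of distributions, pilot samples and feature values satisfying (A.6). Under this conditioning the labels are independent, and the $s_i$ and $\mathcal T$ are fixed. Let $E_i$ denote expectation given, in addition, the first $i-1$ labels. Those labels determine $\alpha_i$, $\beta_i$ and $\rho_i$.

*Step 3: the capitals.* Let $w_i(y,z)$ be the weight that would result from the label $(y,z)$, and put $d_i(z)=\Delta z+e_i+\alpha_i$. By (2.1) and (4.2),
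$$p_{yz}(\mathbf x_i)\,w_i(y,z)=q_i(z)e^{-y\,d_i(z)},\tag{A.7}$$
where $q_i(z)$ does not depend on $y$ and satisfies $c\le q_i(z)\le C$. Consequently,
$$E_i(w_iy_i)=-2\sum_zq_i(z)\sinh d_i(z).$$

Let $A_i^y=\sum_tk_t^y$ be the total capital after step $i$, so that $A_0^y\le3$. Then $A_i^y-A^y_{i-1}=g_iw_iy_i$, where $g_i$ is the sum in step 2(a) for which $\alpha_i=\operatorname{clip}(g_i)$. Put $\eta_i=|\Delta|+|e_i|\le4B$. There are two cases.

- If $|\alpha_i|\ge2\eta_i$, then $g_i$ and both values $d_i(z)$ have the sign of $\alpha_i$. Also $|g_i|\ge|\alpha_i|$ and $|d_i(z)|\ge|\alpha_i|/2$. Hence $g_iE_i(w_iy_i)\le-c\alpha_i^2$.
- If $|\alpha_i|<2\eta_i$, then $|\alpha_i|<8B$, so $g_i=\alpha_i$. Hence $|g_iE_i(w_iy_i)|\le C\eta_i^2$.

After enlarging $C$, in both cases
$$E_i(A_i^y-A^y_{i-1})\le C\eta_i^2-c\alpha_i^2.\tag{A.8}$$
Since $A^y_n\ge0$, summing (A.8) and using (A.6) gives
$$E\sum_i\alpha_i^2\le Cn^\kappa.\tag{A.9}$$

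The derivation of (A.8) used only boundedness. It applies equally to $A_i^z=\sum_tk^z_t$, with $\beta_i$ and $e_i'$ in place of $\alpha_i$ and $e_i$. Therefore $EA_n^z\le Cn$, and $A_n^z\le n^2$ with probability at least $1-C/n$.

*Step 4: the first-order term.* On the event $A_n^z\le n^2$, every $t\in\mathcal T^z$ satisfies
$$\sum_i\log(1+[t_i]w_iz_i)\le\log(n^2/\pi_t).$$
We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $|t_i-[t_i]|\le Wt_i^2/2$. Applying these inequalities to $t$ and $-t$ shows that $\zeta_i=w_iz_i$ satisfies (A.4) for every $t\in\mathcal T^z$.

Lemma 1 now bounds $\sum_iw_iz_ie_i$ by $Cn^{1/2-c}$ in absolute value. The test $t=n^{-1/4}\alpha$ gives
$$\Big|\sum_iw_iz_i\alpha_i\Big|\le2n^{1/4}\log n+2W^2n^{-1/4}\sum_i\alpha_i^2.$$
Together with (A.9), these bounds imply
$$\sum_iw_iz_i(e_i+\alpha_i)=o_P(\sqrt n).\tag{A.10}$$

*Step 5: the normal limit.* Write $d_i=d_i(z_i)$ and $M_i=w_iz_i(y_i+\tanh d_i)$. Since $\sum_ye^{-yd}(y+\tanh d)=0$ for every $d$, (A.7) gives $E_iM_i=0$. Since $z_id_i=\Delta+z_i(e_i+\alpha_i)$, we have the exact identity
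$$\Big(\sum_iw_i\Big)(\hat\theta-\theta^*)=\sum_iM_i-\sum_iw_iz_i(e_i+\alpha_i)+\sum_iw_iz_i(d_i-\tanh d_i).\tag{A.11}$$
By (A.6) and (A.9), $\sum_id_i^2=O_P(n^\kappa)$. The last sum in (A.11) is at most $C\sum_id_i^2$ in absolute value, so it is $o_P(\sqrt n)$. Also
$$\Big|\sum_iM_i^2-\sum_iw_i^2\Big|\le C\sum_i|d_i|=o_P(n).$$
By (A.5), $\sum_iM_i^2/\sum_is_i\to1$ in probability.

The row sums of a martingale difference array converge to $N(0,1)$ if its entries are bounded by constants tending to zero and its sums of squares tend to one in probability [McLeish (1974), Theorem 2.3]. Apply this to $M_i/(\sum_ls_l)^{1/2}$. Then divide (A.11) by $(\sum_iw_i^2)^{1/2}$ and use (A.5) and (A.10). This proves (5.2).

*Step 6: efficiency.* Suppose also that $b^*\in\mathcal F$. Then (A.6) and (A.9) hold for $e'$ and $\beta$ as well. Put
$$s_i^*=\Big(\sum_{y,z}1/p_{yz}(\mathbf x_i)\Big)^{-1},\qquad w_i^*=s_i^*/p_{y_iz_i}(\mathbf x_i).$$
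Lipschitz continuity and the Cauchy–Schwarz inequality give
$$\sum_i\big(|w_i/\rho_i-w_i^*|+|s_i-s_i^*|\big)=O_P(n^{(1+\kappa)/2})=o_P(n^{3/4}).$$
We have $E(w_i^*\mid\mathbf x_i)=4s_i^*$ and $E(w_i^{*2}\mid\mathbf x_i)=s_i^*$. By Kolmogorov's inequality, the largest absolute partial sum of $w_i^{*2}-s_i^*$ is $O_P(\sqrt n)$.

With probability tending to one, all partial sums of $(w_i/\rho_i)^2-s_i$ therefore lie in $[-n^{3/4},n^{3/4}]$. On this event, induction on $i$ shows that every $\rho_i$ equals one. The law of large numbers then gives $n^{-1}\sum_iw_i\to4I$ and $n^{-1}\sum_iw_i^2\to I$ in probability. $\square$

PROOF OF THEOREM 5. Put $h=n^{-2/(2+\gamma)}$, $k=\lceil h^{-\gamma}\rceil$ and $\tau=h/12$. Let $x$ be uniform on $\{1/k,\dots,1\}$. Attach a sign $\omega(x)$ to each grid point, and let $z=\omega(x)$ with conditional probability $3/4$. We consider two families of distributions indexed by $\omega$.

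In the first family, $y$ is an independent fair sign. Then $\theta^*=0$ and $a^*=0$.

In the second family, $E(y\mid z,x)=-\tau z$ if $z=\omega(x)$, and $E(y\mid z,x)=3\tau z$ otherwise. This is (4.2) with $a^*=a_0\omega$ on the grid, where
$$\tanh(\theta^*+a_0)=-\tau,\qquad\tanh(\theta^*-a_0)=3\tau.$$
For large $n$ we have $\tau\le\theta^*\le3\tau$ and $2|a_0|\le6\tau\le k^{-1/\gamma}$. So the linear interpolant of $a^*$, extended as a constant on $[0,1/k]$, belongs to $\mathcal F_\gamma$. In both families $|b^*|\le\frac12\log3+o(1)<1$. Both families therefore lie in $\mathcal P$.

Now make the signs $\omega(x)$ independent and fair. The two mixtures give the same law to $(x_i,z_i)_{i\le n}$. Given these variables, the groups of responses at different grid points are independent.

At a grid point observed once, $\omega(x_i)=z_i$ with posterior probability $3/4$. The response there is thus a fair sign under both mixtures. At a grid point observed $N\ge2$ times, convexity bounds the Kullback–Leibler divergence of the second mixture from the first by $9N\tau^2$.

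The expected number of observations that share their grid point is at most $n^2/k$. Since $n^2h^2=h^{-\gamma}\le k$, the total divergence is at most $9\tau^2n^2/k\le1/16$. By Pinsker's inequality, the total variation distance between the mixtures is less than $1/3$. The test that compares $\check\theta$ with $\tau/2$ must therefore err with probability at least $1/3$ under one of the mixtures, and hence under one of its components. Such an error implies $|\check\theta-\theta^*|\ge\tau/2$. $\square$

## REFERENCES

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* **104** 863–880.

Blanchard, G., Lugosi, G. and Vayatis, N. (2003). On the rate of convergence of regularized boosting classifiers. *J. Mach. Learn. Res.* **4** 861–894.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* **63** 413–421.

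Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1–C68.

Dukes, O., Vansteelandt, S. and Whitney, D. (2024). On doubly robust inference for double machine learning in semiparametric regression. *J. Mach. Learn. Res.* **25**.

Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Ann. Statist.* **28** 337–407.

Ghosh, S. and Tan, Z. (2022). Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data. *Bernoulli* **28**.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

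Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proc. ICML*.

Lin, Y. (2004). A note on margin-based loss functions in classification. *Statist. Probab. Lett.* **68** 73–82.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley, New York.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

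Mukherjee, I. and Schapire, R. E. (2013). A theory of multiclass boosting. *J. Mach. Learn. Res.* **14** 437–497.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* **97** 171–180.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5** 192–203.

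Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In *Proc. AISTATS*.

Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. In *Advances in Neural Information Processing Systems* **33**.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* **52**.

Zhu, J., Zou, H., Rosset, S. and Hastie, T. (2009). Multi-class AdaBoost. *Stat. Interface* **2** 349–360.

Zou, H., Zhu, J. and Hastie, T. (2008). New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Ann. Appl. Stat.* **2** 1290–1306.
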